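\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{thm-restate}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lip}[1]{\lVert #1\rVert_{\mathrm{Lip}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An asymptotic formula for the number of faces\\
of a random Gomory corner polyhedron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
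Fix $n\geq2$, a finite abelian group with invariant factors
$d_n\mid\dots\mid d_1$, and a right-hand side of order $q$. Choose $n$
generators of the group uniformly at random. We prove that, as
$d_1/d_n\to\infty$, the corner polyhedron has
\[
 \bigl(c_k(q)+o(1)\bigr)\cdot
 \vol\conv\bigl\{(\ln d_{\sigma(1)},\dots,\ln d_{\sigma(n)}):\sigma\in S_n\bigr\}
\]
faces of each dimension $k<n$. Here $c_k(q)>0$ depends only on $n,k,q$, and
$o(1)$ tends to zero in mean square, uniformly in the group and the right-hand
side. An analogous law holds for faces of prescribed lattice types. The case
$q=1$ answers Arnold's question on the statistics of faces of Klein polyhedra
for integer lattices of given determinant, in every dimension. We also find the
asymptotic face numbers of the integer hull of a random system with a fixed
number of inequalities and a large right-hand side.
\end{abstract}

\section{Introduction}

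Let $g_1,\dots,g_n$ generate a finite abelian group $\Gamma$, and let
$g_0\in\Gamma$. The \emph{Gomory corner polyhedron} \cite{Gomory} is
\[
 P=\conv\bigl\{x\in\ZZ^n_{\geq0}\setminus\{0\}:\ x_1g_1+\dots+x_ng_n=g_0\bigr\}.
\]
The integer solutions of the equation form a coset $b+L$ of a lattice with
determinant $\delta=|\Gamma|$. When $g_0=0$, the polyhedron $P$ is known as the
\emph{Klein polyhedron} of $L$. We write $f_k(P)$ for the number of
$k$-dimensional faces. The dimension $n$ is fixed throughout.

Shevchenko \cite{Shevchenko} proved that a corner polyhedron has
$O(\ln^{n-1}\delta)$ vertices. Veselov showed that this order is attained on
average over a suitable family (see \cite{VC}). Faces of positive dimension,
whose number was discussed by B\'ar\'any, Howe and Lov\'asz \cite{BHL}, are less
well understood. Recently Chirkov, Veselov, Gribanov, Malyshev and Zolotykh
\cite{CVGMZ} bounded the number of edges by $O(\ln^{2n-3}\delta)$.

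We determine all the face numbers asymptotically, for every group, every
right-hand side and almost every choice of generators. The answer depends on the
structure of the group as well as on its order. Write
\[
 \Gamma\cong\ZZ/d_1\oplus\dots\oplus\ZZ/d_n,\qquad d_n\mid\dots\mid d_1,
 \qquad T=2+\ln(d_1/d_n),
\]
where some $d_i$ may equal $1$. Let $\Pi$ be the \emph{permutohedron} spanned by
all permutations of $(\ln d_1,\dots,\ln d_n)$, and let $V(\Gamma)$ be its volume
with respect to $dt_1\cdots dt_{n-1}$. This volume has order
$\ln^{n-1}(d_1/d_n)$.

We also record the shapes of the faces. Two bounded faces have the same
\emph{type} if an affine bijection of $\RR^n$ maps one onto the other and
identifies their cosets. For Klein polyhedra we require a linear bijection.
Given a set $\TC$ of types, let $f_\TC(P)$ count the bounded faces with type in
$\TC$. For a random variable $Y$, put $\|Y\|_p=(\EE|Y|^p)^{1/p}$. Our \emph{main
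result} is proved in Section~\ref{sec:main}.

\begin{restatable}{theorem}{ThMain}\label{thm:main}
Let $n\geq2$. For each $q\in\{1,2,\dots,\infty\}$ there is a finite measure
$\TC\mapsto c_\TC(q)$ on the set of types with the following property. Let
$\Gamma$ be a finite abelian group that can be generated by $n$ elements, let
$g_0\in\Gamma$ have order $q$, and let $(g_1,\dots,g_n)$ be a uniformly random
generating tuple. Then
\begin{align*}
 \bigl\|f_\TC(P)-c_\TC(q)V(\Gamma)\bigr\|_2&=O\bigl(T^{n-2}\ln T+\sqrt T\bigr),\\
 \bigl\|f_k(P)-c_k(q)V(\Gamma)\bigr\|_2&=O\bigl(T^{n-2}\ln T+\sqrt T\bigr)
 \qquad(0\leq k<n),
\end{align*}
where $c_k(q)$ is the measure of the set of $k$-dimensional types. The numbers
$c_k(q)$ lie between two positive constants, and
$c_\TC(q)=c_\TC(\infty)+O(q^{-\kappa})$ for $q\geq2$. These two constants, the
exponent $\kappa>0$ and all implied constants depend only on $n$.
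\end{restatable}

For a cyclic group, $\Pi$ is a simplex and $V(\Gamma)=\ln^{n-1}\delta/(n-1)!$.
Any other group of order $\delta$ gives a smaller volume. For example, when $n=3$,
\[
 V(\Gamma)=\tfrac12\ln^2\tfrac{d_1}{d_2}
 +2\ln\tfrac{d_1}{d_2}\ln\tfrac{d_2}{d_3}+\tfrac12\ln^2\tfrac{d_2}{d_3}.
\]
If only the determinant is prescribed, the cyclic value governs the answer.

\begin{corollary}\label{cor:det}
Let $n\geq2$, $0\leq k<n$ and $\delta\geq3$. Choose $L\subseteq\ZZ^n$ uniformly
among the lattices of determinant $\delta$. Either choose $b+L$ uniformly among
the nonzero cosets and put $q_0=\infty$, or take $b=0$ and put $q_0=1$. Then
\[
 \Bigl\|f_k(P)-\frac{c_k(q_0)}{(n-1)!}\ln^{n-1}\delta\Bigr\|_2
 =O\bigl(\ln^{n-2}\delta\cdot\ln\ln\delta+\sqrt{\ln\delta}\bigr).
\]
The same holds with $f_\TC$ and $c_\TC$ in place of $f_k$ and $c_k$.
\end{corollary}

These results describe typical polyhedra and do not bound the worst case. The
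constants are given by the integral \eqref{eq:c}, which we do not evaluate in
closed form.

\subsection{Motivation}

The authors of \cite{CVGMZ} propose to count the faces of general integer hulls
by reduction to corner polyhedra. For random systems this reduction yields an
asymptotic formula.

\begin{corollary}\label{cor:hull}
Fix $m\geq n\geq2$ and $0\leq k<n$. Choose $A\in\{-H,\dots,H\}^{m\times n}$ and
$b\in\{1,\dots,B\}^m$ uniformly and independently, where $H\to\infty$ and
$B/H^n\to\infty$. Let $Q=\{x:Ax\leq b\}$ and $Q_I=\conv(Q\cap\ZZ^n)$, and let
$\Delta$ be the largest absolute value of an $n\times n$ minor of $A$. Then
\[
 \frac{f_k(Q_I)}{f_0(Q)\ln^{n-1}\Delta}\longrightarrow\frac{c_k(\infty)}{(n-1)!}
 \quad\text{in probability.}
\]
\end{corollary}

A second motivation comes from continued fractions. The edges of a Klein polygon
correspond to every other partial quotient of a rational number. For a fixed
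denominator, the mean number of partial quotients was found by Heilbronn
\cite{Heilbronn}, and its dispersion was estimated by Bykovskii \cite{Bykovskii}.
Arnold \cite{Arnold} asked for the corresponding statistics of faces in higher
dimensions.

The closest earlier results are due to Illarionov. In dimension three, he found
the mean numbers of vertices and of faces of a given type for lattices of given
determinant \cite{Ill13}, and the mean $f$-vector after further averaging over
the determinant \cite{Ill20}. In arbitrary dimension, he found the mean number of
facets of one given type, provided that such a facet has an interior lattice
point \cite{Ill18}. Corollary~\ref{cor:det} covers all types, all face dimensions
and the total counts. It also shows that almost every individual lattice follows
the mean.

For real lattices, Kontsevich and Suhov \cite{KS} introduced the approach through
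the diagonal group; see Aggarwal and Andritsch \cite{AA} for dimension three.
David and Shapira \cite{DS} proved equidistribution of certain families of
diagonal orbits of rational lattices. The number of faces is an unbounded,
discontinuous and non-local function of the lattice, so equidistribution alone
does not determine it.

Our proof assigns each face to a box, as is done for edges in \cite{CVGMZ}.
Gomory's irreducibility argument shows that a vertex $v$ satisfies
$\prod_{i\in J}v_i\leq d_1\cdots d_{|J|}$ for every index set $J$. After taking
logarithms, these become the inequalities of $\Pi$. We show that boxes far from
$\Pi$ rarely carry a face, and that in most boxes indexed by $\Pi$ the coset
looks like a random real one.

\subsection{Notation and definitions}

Implied constants depend only on $n$. So does $\kappa>0$, whose value may change
from line to line. We write $|x|$ for the maximum norm, $\RR^j$ for the span of
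the first $j$ coordinate vectors, and $a_t=\diag(e^{-t_1},\dots,e^{-t_n})$. For a
lattice $M$, let $\lambda(M)$ be the length of a shortest nonzero vector,
$\rho(M)$ the covering radius and $M^*$ the dual lattice.

A \emph{grid} is a translate $\Lambda=\xi+\Lambda^\circ$ of a lattice
$\Lambda^\circ$ of rank $n$. Its \emph{order} is the order of $\xi$ in
$\RR^n/\Lambda^\circ$. Put $G(\Lambda)=\Lambda\cap\RR^n_{\geq0}\setminus\{0\}$. A
\emph{face of $\Lambda$} is the convex hull of the minimizers of $\pi^\top x$ on
$G(\Lambda)$ for some $\pi>0$. We scale this \emph{supporting vector} so that the
minimum is $1$. The faces of $b+L$ are exactly the bounded faces of $P$. For a
face $F$, put $\beta(F)_i=\max_{x\in F}x_i$.

Let $X$ be the space of grids of determinant one, and $X_q$ the subset of grids
of order $q<\infty$. It is a homogeneous space of $\SL_n(\RR)$ and covers $X_1$
with degree at most $q^n$. Let $\mu_q$ be its invariant probability measure. Let
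$\mu_\infty$ be the law of a uniformly random translate of a $\mu_1$-random
lattice.

We treat two settings together. If $q=1$, let $Z=X_1$ and $\mathsf H=\SL_n(\RR)$.
If $2\leq q\leq\infty$, let $Z=X$ and $\mathsf H=\SL_n(\RR)\ltimes\RR^n$. A
right-invariant Riemannian metric on $\mathsf H$ induces a metric on $Z$. The
norm $\Lip\psi$ is the sum of $\sup|\psi|$ and the Lipschitz constant of $\psi$.
For $\sum t_i=0$ we have $\Lip{\psi\circ a_t}=O(e^{O(|t|)}\Lip\psi)$.

We use three standard facts.
\begin{itemize}
\item \emph{Transference} \cite{Cassels}: $\rho(M)\lambda(M^*)=O(1)$.
\item \emph{Siegel's formula} \cite{Siegel}: a $\mu_q$-random grid has on average
$\vol S$ nonzero points in a Borel set $S$. The case $1<q<\infty$ follows from
the case $q=1$ by M\"obius inversion, and the case $q=\infty$ is immediate.
\item \emph{Exponential mixing}: uniformly in $q<\infty$, for $\sum t_i=0$ and
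functions $\psi,\psi'$ on $X_q$,
\begin{equation}\label{eq:mix}
 \mu_q\bigl((\psi\circ a_t)\psi'\bigr)=\mu_q(\psi)\mu_q(\psi')
 +O\bigl(\Lip\psi\Lip{\psi'}e^{-\kappa|t|}\bigr).
\end{equation}
Here only Lipschitz constants along $\SL_n(\RR)$ are needed. This is the decay of
matrix coefficients \cite{HT,KM96}. Uniformity in $q$ comes from property~(T) for
$n\geq3$ and from Selberg's theorem \cite{Selberg} for $n=2$.
\end{itemize}
The first two facts give
\begin{equation}\label{eq:rho}
 \mu_q\{\rho(\Lambda^\circ)\geq r\}=O(r^{-n}).
\end{equation}
Since $\mu_q$ is invariant under diagonal matrices of determinant one, an
axis-parallel open box of volume $v$ misses $\Lambda$ with probability $O(1/v)$.

\section{The number of faces in a box}

The first lemma uses the dyadic boxes of \cite{Shevchenko,HL}.

\begin{lemma}\label{lem:box}
Let $\Lambda$ be a grid and $N=\#(\Lambda^\circ\cap[-nr,nr]^n)$. Then $\Lambda$
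has $O(\ln^{n^2}(2N))$ faces contained in $[0,r]^n$.
\end{lemma}

\begin{proof}
Any $n+2$ points of $\Lambda\cap[0,r]^n$ contain a minimal affinely dependent
subset. Up to sign, the coefficients of its dependence can be taken to be the
normalized volumes of its maximal simplices. Each of these volumes is the number
of points of $\Lambda^\circ$ in a half-open parallelepiped inside $[-nr,nr]^n$,
so it lies in $[1,N]$.

It follows that a coordinate cannot take $n+2$ positive values on
$\Lambda\cap[0,r]^n$ with all successive ratios greater than $(n+1)N$: the
largest term of the dependence could not cancel. Hence its positive values meet
only $O(\ln2N)$ intervals $[2^j,2^{j+1})$.

Suppose that $v\neq v'$ belong to $G(\Lambda)$ and that, in each coordinate, they
both vanish or lie in the same such interval. Then $2v-v'\in G(\Lambda)$, so $v$
is not a vertex of any face. Thus the faces in $[0,r]^n$ have $O(\ln^n(2N))$
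vertices altogether. Each face is determined by at most $n$ vertices spanning its
affine hull.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that $\Lambda$ has a face $F$ with $\beta(F)\geq\one$. If
$\Lambda^\circ\cap\RR^j$ has rank $j\geq1$, then its covering radius is at least
$1/(8n)$.
\end{lemma}

\begin{proof}
Let $\pi$ support $F$. Choose $i\leq j$ with $\pi_i$ largest, and a vertex $v$ of
$F$ with $v_i\geq1$. A smaller covering radius would give a vector
$z\in\Lambda^\circ\cap\RR^j$ with $-1<z_i<-1/2$ and $0<z_l<1/(4n)$ for all other
$l\leq j$. Then $v+z\in G(\Lambda)$ and $\pi^\top z<0$, a contradiction.
\end{proof}

Fix a set $\TC$ of types. Let $\Phi(\Lambda)$ count the faces with type in $\TC$
and $\beta(F)\in[1,e)^n$. Put
\begin{equation}\label{eq:Psi}
 \Psi(\Lambda)=n\int_\RR\Phi(e^{-s}\Lambda)\,ds
 =n\sum_F\max\Bigl\{0,\,1-\ln\frac{\max_i\beta(F)_i}{\min_i\beta(F)_i}\Bigr\},
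\end{equation}
where the sum runs over the faces with type in $\TC$ and $\beta(F)>0$. We define
\begin{equation}\label{eq:c}
 c_\TC(q)=\mu_q(\Psi).
\end{equation}

Let $\Lambda\in X$ and $\rho=\rho(\Lambda^\circ)$. By Lemma~\ref{lem:cover} and
scaling, every face contributing to \eqref{eq:Psi} lies in $[0,22n\rho]^n$. A
cube of side $O(\rho)$ contains $O(\rho^n)$ points of $\Lambda^\circ$.
Lemma~\ref{lem:box} and \eqref{eq:rho} therefore give
\begin{equation}\label{eq:moment}
 \Psi(\Lambda)=O\bigl(\ln^{n^2}(2+\rho)\bigr),\qquad \mu_q(\Psi^4)=O(1).
\end{equation}
In particular, $\TC\mapsto c_\TC(q)$ is a measure of total mass $O(1)$.

Whether a set is a face may depend on distant points of the grid. The next lemma
shows that this dependence is usually harmless.

\begin{lemma}\label{lem:stable}
For every sufficiently large $K$ there are functions $\Psi_K,\chi_K$ on $Z$, of
Lipschitz norm at most $K^{O(1)}$, such that
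\[
 0\leq\Psi_K\leq\Psi,\qquad0\leq\chi_K\leq1,\qquad\mu_q(\chi_K)=O(1/K),
\]
and $\Psi-\Psi_K\leq1/K$ wherever $\chi_K<1$. The same functions serve for all
$2\leq q\leq\infty$.
\end{lemma}

\begin{proof}
Put $\eta=K^{-n}$, $W=K^{n^2}$ and $\varepsilon=W^{-n-2}$. Call $\Lambda\in Z$
\emph{good} if the following conditions hold, the origin being disregarded when
$q=1$.
\begin{enumerate}
\item $\rho(\Lambda^\circ)\leq K$.
\item All coordinates of all $x\in\Lambda$ with $|x|\leq50nK$ exceed $\eta$ in
absolute value.
\item For each $i$ there is $z^i\in\Lambda$ with $0<z^i_i<W$ and
$0<z^i_j<\eta/(10n)$ for $j\neq i$.
\item All coordinates of all $x\in\Lambda$ with $|x|\leq10W$ exceed $W^{-n}$ in
absolute value.
\end{enumerate}
Each condition fails with $\mu_q$-probability $O(1/K)$. For 1 and 3 this follows
from \eqref{eq:rho} and the remark after it. For 2 and 4 it follows from Siegel's
formula.

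Let $\Lambda$ be good, and let $\gamma\in\mathsf H$ be within $\varepsilon$ of
the identity. It moves points of norm at most $10W$ by
$O(W\varepsilon)\leq W^{-n}/2$. By condition 4, it preserves the signs of the
coordinates of all such points of $\Lambda$.

Let $F\subseteq[0,44nK]^n$ be a face of $\Lambda$ or of $\gamma\Lambda$, with
supporting vector $\pi$. By condition 2 its vertices are at least $\eta\one/2$,
so $|\pi|\leq2/\eta$. Evaluating $\pi$ at $z^i$ or at $\gamma z^i$, as
appropriate, gives $1\leq2W\pi_i+2/5$. Thus $\pi_i\geq1/(4W)$ for every $i$.

Apply $\gamma$ or $\gamma^{-1}$ to pass to the other grid. The half-space
$\pi^\top x\leq1$ becomes $\pi'^\top x\leq1$, where
$|\pi'-\pi|=O(\varepsilon\eta^{-2})$. In particular $\pi'_i\geq1/(5W)$. Both
half-spaces meet the orthant only inside $[0,5W]^n$, where signs are preserved.
Hence the image of $F$ is a face of the other grid. It has the same type, and the
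coordinates of $\beta(F)$ change by a factor $1+O(K\varepsilon/\eta)$.

Both grids have covering radius at most $2K$, so this applies to every face that
contributes to either value of $\Psi$. There are $O(\ln^{n^2}K)$ such faces.
Consequently,
\begin{equation}\label{eq:osc}
 |\Psi(\gamma\Lambda)-\Psi(\Lambda)|\leq1/(2K),\qquad\Psi(\gamma\Lambda)\leq K.
\end{equation}
Let $Z_0$ be the set of good grids, and define
\begin{align*}
 \chi_K(\Lambda)&=\min\bigl\{1,\ 3\varepsilon^{-1}\dist(\Lambda,Z_0)\bigr\},\\
 \Psi_K(\Lambda)&=\min\Bigl\{K,\ \inf_{\Lambda'\in Z}
 \bigl(\Psi(\Lambda')+3K\varepsilon^{-1}\dist(\Lambda,\Lambda')\bigr)\Bigr\}.
\end{align*}
Only grids $\Lambda'$ within $\varepsilon/3$ of $\Lambda$ can affect the second
expression. So \eqref{eq:osc} gives $\Psi-\Psi_K\leq1/K$ where $\chi_K<1$. The
remaining properties follow from the definitions.
\end{proof}

By H\"older's inequality, any random grid $\Lambda\in Z$ satisfies
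\begin{equation}\label{eq:approx}
 \|\Psi(\Lambda)-\Psi_K(\Lambda)\|_2
 \leq1/K+\|\Psi(\Lambda)\|_4\bigl(\EE\chi_K(\Lambda)\bigr)^{1/4}.
\end{equation}

\section{Equidistribution of triangular grids}

Let $U$ be the group of real upper triangular matrices with unit diagonal. A
random grid $\Lambda$ of order $q<\infty$ is called \emph{triangular with
diagonal $y\in\RR^n_{>0}$} if:
\begin{itemize}
\item $\Lambda^\circ$ is always generated by the columns of an upper triangular
matrix with diagonal $y$;
\item the law of $\Lambda$ is invariant under $U$ and under the maps
$\xi+\Lambda^\circ\mapsto j\xi+\Lambda^\circ$ with $\gcd(j,q)=1$.
\end{itemize}
Put $w_0=1$ and $w_j=y_1\cdots y_j=\det(\Lambda^\circ\cap\RR^j)$.

\begin{lemma}\label{lem:first}
Let $\Lambda$ be triangular and $r>0$.
\begin{enumerate}
\item[(a)] The mean number of nonzero points of $\Lambda^\circ$ in $[-r,r]^n$ is
at most $\sum_{j=1}^n(2r)^j/w_j$.
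\item[(b)] For $1\leq j\leq n$, the probability that
$\lambda((\Lambda^\circ\cap\RR^j)^*)\leq r$ is at most
$\sum_{i=0}^{j-1}(2r)^{j-i}w_j/w_i$.
\item[(c)] If $r=O(1)$, the mean number of points of $\Lambda$ in
$[-r,r]^{n-1}\times(0,r]$ is $O\bigl(w_n^{-1}+(w_{n-1}w_n)^{-1/2}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The points of $\Lambda^\circ\cap\RR^j$ with a given nonzero value of $x_j$ form a
translate of $\Lambda^\circ\cap\RR^{j-1}$. Invariance under the shears
$x\mapsto x+x_jz$, $z\in\RR^{j-1}$, makes this layer uniformly distributed. So it
has on average $(2r)^{j-1}/w_{j-1}$ points over $[-r,r]^{j-1}$. At most $2r/y_j$
layers have $0<|x_j|\leq r$. This proves (a). Part (b) is (a) applied to the dual
lattice, with the order of the coordinates reversed.

For (c), the last coordinates of $\Lambda$ form a set $y_n(\alpha+\ZZ)$. Given
its denominator $q'$, the fraction $\alpha$ is uniform among the reduced
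fractions modulo $1$. The mean number of points of $\alpha+\ZZ$ in $(0,x]$ is
zero for $x<1/q'$. By inclusion--exclusion it is always $x+O(q'^{-1/2})$. It is
therefore $O(x+\sqrt x)$. Take $x=r/y_n$ and count the points in each layer as
before.
\end{proof}

For lattices, equidistribution of these measures is due to Mohammadi and Salehi
Golsefidy \cite{MSG}, and a rate was obtained by Dabbs, Kelly and Li \cite{DKL}.
We need an estimate that is uniform in the order of the grid. Its first step
follows the method of Kleinbock and Margulis \cite{KM12}.

\begin{lemma}\label{lem:equi}
Let $\Lambda$ be triangular of order $q$. Suppose that $w_n=1$ and
$w_j\geq e^\tau$ for $0<j<n$, where $\tau\geq0$. Then, for Lipschitz $\psi$ on $Z$,
\[
 \EE\psi(\Lambda)=\mu_q(\psi)+O(\Lip\psi e^{-\kappa\tau}).
\]
Moreover, $\mu_q(\psi)=\mu_\infty(\psi)+O(\Lip\psi q^{-\kappa})$ for every $q\geq2$.
\end{lemma}

\begin{proof}
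Assume that $\Lip\psi=1$ and that $\tau$ is large.

\emph{Small orders.} Let $a$ be diagonal with entries $e^{(n+1-2i)\tau/n^2}$. The
grid $\Lambda'=a^{-1}\Lambda$ is triangular, and all its partial products $w'_j$
are at least $1$. By Lemma~\ref{lem:first}(a), its lattice has a nonzero vector
shorter than $\varepsilon<1$ with probability $O(\varepsilon)$.

Choose $\gamma\in\SL_n(\RR)$ independently, with a density of Lipschitz norm
$\varepsilon^{-O(1)}$ supported within $\varepsilon$ of the identity. For small
$\varepsilon$ we can write $\gamma=\gamma'u$, where $u\in U$ and $\gamma'$ is
lower triangular and $O(\varepsilon)$-close to the identity. The matrix
$a\gamma'a^{-1}$ is also $O(\varepsilon)$-close to the identity. Invariance under
$U$ gives
\[
 \EE\psi(a\gamma\Lambda')=\EE\psi(\Lambda)+O(\varepsilon).
\]
Now fix a value of $\Lambda'$ whose lattice has no nonzero vector shorter than
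$\varepsilon$. Its stabilizer has $\varepsilon^{-O(1)}$ elements of bounded norm.
Thus the law of $\gamma\Lambda'$ has a density of Lipschitz norm
$q^n\varepsilon^{-O(1)}$ with respect to $\mu_q$. Apply \eqref{eq:mix} to $\psi$
and this density, and take $\varepsilon$ to be a small power of $e^{-\tau}$. We
obtain
\begin{equation}\label{eq:smallq}
 \EE\psi(\Lambda)=\mu_q(\psi)+O(q^ne^{-\kappa\tau}).
\end{equation}

\emph{Large orders.} Let $q\geq2$, and let $\bar\psi(M)$ be the mean of $\psi$
over all translates of a lattice $M$. Then $\Lip{\bar\psi}=O(1)$ and
$\mu_1(\bar\psi)=\mu_\infty(\psi)$. For a grid $\xi+M\in X_q$, put
$M'=M+\ZZ\xi$. Suppose that, for some $K\geq1$,
\begin{equation}\label{eq:dual}
 \lambda(M^*)>1/K,\qquad\lambda(M'^*)>K^{4n+3}.
\end{equation}
Convolve $x\mapsto\psi(x+M)$ with a Schwartz kernel of width $1/K$ whose Fourier
transform is supported in $[-K,K]^n$. This changes the function by $O(1/K)$. The
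result is a trigonometric polynomial with $O(K^{2n})$ frequencies $z\in M^*$,
bounded coefficients and constant term $\bar\psi(M)$.

For a frequency $z\neq0$, let $q'$ be the denominator of $z^\top\xi$. Since
$q'z\in M'^*$, we have $q'>K^{4n+2}$. The mean of the corresponding character at
$j\xi$, over the units $j$ modulo $q$, is a normalized Ramanujan sum. Its
absolute value is at most $1/\varphi(q')=O(K^{-2n-1})$. Hence the mean of
$\psi(j\xi+M)$ is $\bar\psi(M)+O(1/K)$.

We now estimate how often \eqref{eq:dual} fails for $\xi+M=\Lambda$. The lattice
$M'$ has a $U$-invariant law and a triangular basis with diagonal $y'\leq y$,
where $y'_1\cdots y'_n=1/q$. Condition on $y'$ and apply
Lemma~\ref{lem:first}(b) to both $M$ and $M'$. The probability of failure is
\[
 O\bigl(K^{-1}+K^{O(1)}(e^{-\tau}+q^{-1})\bigr).
\]
Under $\mu_q$, the lattice $M'^*$ is Haar distributed with determinant $q$, so
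Siegel's formula gives the same bound without $e^{-\tau}$. Optimizing $K$ in each
case, we get
\[
 \EE\psi(\Lambda)=\EE\bar\psi(\Lambda^\circ)+O(e^{-\kappa\tau}+q^{-\kappa}),
 \qquad\mu_q(\psi)=\mu_\infty(\psi)+O(q^{-\kappa}).
\]
Apply \eqref{eq:smallq} to $\bar\psi$ and the grid $\Lambda^\circ$ of order one.
It follows that $\EE\psi(\Lambda)=\mu_q(\psi)+O(e^{-\kappa\tau}+q^{-\kappa})$.
Use this estimate when $q^n>e^{\kappa\tau/2}$, and \eqref{eq:smallq} otherwise.
\end{proof}

\section{The asymptotic formula (proof of Theorem~\ref{thm:main})}\label{sec:main}

We prove four more lemmas and then assemble the theorem. The first concerns the
constants.

\begin{lemma}\label{lem:const}
For $q\geq2$ we have $c_\TC(q)=c_\TC(\infty)+O(q^{-\kappa})$. For $0\leq k<n$ we
have $\inf_qc_k(q)>0$.
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, \eqref{eq:approx} and Lemma~\ref{lem:equi}, the difference
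is $O(K^{-1/4}+K^{O(1)}q^{-\kappa})$. Take $K$ to be a small power of $q$. It now
suffices to show that $c_k(q)>0$ for each $q\leq\infty$.

Given $\xi\in\RR^n$, let $\alpha$ be the least positive value of $x_1$ on
$\xi+\ZZ^n$. Take a simplex in the hyperplane $x_1=\alpha$ whose relative
interior contains $n$ affinely independent points of $\xi+\ZZ^n$. Let
$\gamma\in\SL_n(\RR)$ map the cone over this simplex onto the orthant. Then
$\gamma(\xi+\ZZ^n)$ has a face of dimension $n-1$, and hence faces of all smaller
dimensions. This persists under small changes of $\gamma$.

So a $k$-dimensional face exists with positive $\mu_q$-probability. By Siegel's
formula, it almost surely has $\beta(F)>0$. Since $\mu_q$ is invariant under
diagonal matrices of determinant one, \eqref{eq:Psi} cannot vanish almost
everywhere for the set of $k$-dimensional types.
\end{proof}

From now on $b+L$ is the random coset of Theorem~\ref{thm:main}. Let
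$h=(h_1,\dots,h_n)$ be the diagonal of the upper triangular Hermite basis of $L$.
The product $h_1\cdots h_j$ is the order of $\langle g_1,\dots,g_j\rangle$, so it
divides $d_1\cdots d_j$. Put
\[
 \ell=\max_{j}\ \ln\frac{d_1\cdots d_j}{h_1\cdots h_j}.
\]

\begin{lemma}\label{lem:ell}
$\|\ell\|_2=O(\ln T)$.
\end{lemma}

\begin{proof}
Fix $j$ and write the ratio as $\prod_pp^{e_p}$. The primary components of a
random generating tuple are independent, and so are the $e_p$. If
$p\nmid d_1/d_n$, the $p$-component of the tuple is a basis of a group
$(\ZZ/p^a)^n$, and $e_p=0$.

In general, that component is distributed as the image of the columns of a
Haar-random matrix in $\GL_n(\ZZ_p)$, with row $i$ read modulo $d_i$. Projection
to the first $j$ summands shows that $e_p$ is at most the valuation of the
leading $j\times j$ minor. For a matrix with independent uniform entries in
$\ZZ_p$, Gaussian elimination writes this valuation as a sum of $j$ variables,
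each of which is at least $s$ with probability at most $p^{-s}$. The whole matrix
is invertible with probability at least $1/4$. Thus
$\EE e_p\leq\EE e_p^2=O(1/p)$, and
\begin{equation}\label{eq:primes}
 \Bigl\|\sum_pe_p\ln p\Bigr\|_2
 =O\biggl(\sum_p\frac{\ln p}p+\Bigl(\sum_p\frac{\ln^2p}p\Bigr)^{1/2}\biggr).
\end{equation}
The sums run over $O(T)$ primes. Splitting them at $p=T$ and using Mertens'
estimate gives $O(\ln T)$.
\end{proof}

In the next two lemmas we \emph{condition on $h$}; all bounds are uniform in $h$.
Put $\Lambda_t=a_t(b+L)$. The conditional law of $b+L$ is invariant under the
integer matrices in $U$. It is also invariant under $b\mapsto jb$ for
$\gcd(j,q)=1$, as one sees by multiplying all generators by a suitable integer
coprime to $\delta$.

Choose $u\in U$ independently, with its entries above the diagonal independent
and uniform in $[0,1)$. These matrices form a fundamental domain for $U$ modulo
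its integer points. Therefore
\[
 \widetilde\Lambda_t=a_tu(b+L)=u_t\Lambda_t,\qquad u_t=a_tua_t^{-1},
\]
is triangular with diagonal $y_i=h_ie^{-t_i}$. We use $w_j$ for the partial
products of this diagonal. The entries of $u_t$ are $u_{ij}e^{t_j-t_i}$, so $u_t$
and $u_t^{-1}$ are bounded whenever $t_1\geq\dots\geq t_n$. Set
\begin{gather*}
 E=\Bigl\{t:\sum t_i=\ln\delta\Bigr\},\qquad
 \CC=\{t\in E:t_1\geq\dots\geq t_n\},\\
 R(t)=\max_{0\leq j\leq n}\ln(1/w_j),\qquad
 \Pi_h=\{t\in\CC:R(t)=0\}.
\end{gather*}
Thus $\Pi_h$ is cut out of $\CC$ by the inequalities
$t_1+\dots+t_j\leq\ln(h_1\cdots h_j)$.

\begin{lemma}\label{lem:tail}
For $t\in\CC$ we have $\|\Psi(\Lambda_t)\|_4=O(e^{-\kappa R(t)})$.
\end{lemma}

\begin{proof}
First let $t$ be any vector with $t_1\geq\dots\geq t_n$. Write $R=R(t)$ and
$S=\max\{0,\ln w_n\}$. By Lemma~\ref{lem:first}(a), applied to
$\widetilde\Lambda_t$, a bounded cube contains on average $O(e^R)$ points of
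$a_tL$. Lemma~\ref{lem:box} and Markov's inequality give
\[
 \|\Phi(\Lambda_t)\|_8=O\bigl((1+R)^{n^2}\bigr).
\]
We bound the probability that $\Phi(\Lambda_t)\neq0$ in two ways.

Suppose that $R>0$, and choose $j\in\{0,\dots,n\}$ minimizing $\ln w_j+jR/(2n)$.
Then $j\geq1$ and $w_j/w_i\leq e^{-R/(2n)}$ for all $i<j$. If
$\Phi(\Lambda_t)\neq0$, Lemma~\ref{lem:cover} and transference give a nonzero
vector of length $O(1)$ in the dual of $\widetilde\Lambda_t^\circ\cap\RR^j$. By
Lemma~\ref{lem:first}(b), this has probability $O(e^{-R/(2n)})$.

Suppose that $S>2R$. If $\Phi(\Lambda_t)\neq0$, then $\widetilde\Lambda_t$ has a
point of norm $O(1)$ with positive last coordinate. Here $w_n=e^S$ and
$w_{n-1}\geq e^{-R}$. By Lemma~\ref{lem:first}(c), this has probability
$O(e^{-S/4})$.

In all cases the probability is $O(e^{-\kappa(R+S)})$. H\"older's inequality
yields $\|\Phi(\Lambda_t)\|_4=O(e^{-\kappa(R+S)})$.

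Now let $t\in\CC$. At $t+s\one$, the quantity $R+S$ is at least $n|s|$ and at
least $R(t)-n|s|$. It is therefore at least $(R(t)+n|s|)/3$. Integration over $s$
in \eqref{eq:Psi} finishes the proof.
\end{proof}

Put $Y_t=\Psi(\Lambda_t)-c_\TC(q)$. Boundaries below are taken in $E$.

\begin{lemma}\label{lem:corr}
There is a constant $A_0=A_0(n)$ with the following property. If $t,t'\in\Pi_h$
are both at distance at least $A_0|t-t'|$ from $\partial\Pi_h$, then
$\EE Y_tY_{t'}=O(e^{-\kappa|t-t'|})$.
\end{lemma}

\begin{proof}
Let $t\in\Pi_h$ be at distance $\tau$ from the boundary. The numbers $\ln w_j$
and $t_j-t_{j+1}$, for $0<j<n$, are then at least a constant multiple of $\tau$.
So $u_t$ is within $O(e^{-\kappa\tau})$ of the identity, and
Lemma~\ref{lem:equi} gives
\begin{equation}\label{eq:arith}
 \EE\psi(\Lambda_t)=\mu_q(\psi)+O(\Lip\psi e^{-\kappa\tau}).
\end{equation}

Let $r=|t-t'|$. For bounded $r$ the claim follows from Lemma~\ref{lem:tail}.
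Otherwise put $K=e^{\varepsilon r}$, where $\varepsilon>0$ is a small constant,
and let
\[
 \psi_0=\Psi_K-c_\TC(q),\qquad\psi=\psi_0\cdot(\psi_0\circ a_{t'-t}).
\]
By \eqref{eq:moment} and \eqref{eq:approx}, $\mu_q(\psi_0)=O(K^{-1/4})$. Hence
\eqref{eq:mix} gives $\mu_q(\psi)=O(K^{-1/2}+K^{O(1)}e^{-\kappa r})$. Fix
$\varepsilon$ so that this is exponentially small in $r$.

The functions $\psi$ and $\chi_K$ have Lipschitz norm $e^{O(r)}$. If $A_0$ is
large enough, \eqref{eq:arith} shows that $\EE\psi(\Lambda_t)$,
$\EE\chi_K(\Lambda_t)$ and $\EE\chi_K(\Lambda_{t'})$ are exponentially small in
$r$. By \eqref{eq:approx} and Lemma~\ref{lem:tail}, so is the difference between
$\EE\psi(\Lambda_t)$ and $\EE Y_tY_{t'}$.
\end{proof}

We can now prove the main theorem, which reads as follows.
\ThMain*

\begin{proof}
The assertions about the constants are \eqref{eq:moment} and
Lemma~\ref{lem:const}. Let $f^+_\TC$ count the bounded faces with type in $\TC$
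and $\beta(F)>0$. Such a face is counted by $\Phi(\Lambda_t)$ exactly when $t$
lies in a certain unit cube. Therefore
\[
 f^+_\TC=\int_{\RR^n}\Phi(\Lambda_t)\,dt=\int_E\Psi(\Lambda_t)\,dt,
\]
the factor $n$ in \eqref{eq:Psi} being the Jacobian. The hyperplane $E$ consists
of $n!$ permuted copies of $\CC$. Their contributions have the same unconditional
law, so it is enough to treat $\CC$.

By Rado's theorem \cite{Rado}, $\Pi\cap\CC$ is cut out of $\CC$ by the
inequalities $t_1+\dots+t_j\leq\ln(d_1\cdots d_j)$. It has diameter $O(T)$ and
contains $\Pi_h$. The difference of the two sets is covered by $n-1$ slabs of
width $O(\ell)$. Hence
\begin{equation}\label{eq:vol}
 \vol\Pi_h=V(\Gamma)/n!+O(\ell T^{n-2}).
\end{equation}
In the next two steps we again condition on $h$.

\emph{Outside $\Pi_h$.} For an integer $r\geq0$, consider the set of $t\in\CC$
with $r<R(t)\leq r+1$. On this set $t_1\leq\ln d_1+r+1$, so its diameter is
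$O(T+r)$. It is covered by $n-1$ slabs of bounded width, so its volume is
$O((T+r)^{n-2})$. By Lemma~\ref{lem:tail},
\[
 \Bigl\|\int_{\CC\setminus\Pi_h}\Psi(\Lambda_t)\,dt\Bigr\|_2=O(T^{n-2}).
\]

\emph{Inside $\Pi_h$.} Use $t_1,\dots,t_{n-1}$ as coordinates on $E$. Call a
dyadic cube of side $s\geq1$ \emph{deep} if it lies in $\Pi_h$ at distance at
least $nA_0s$ from the boundary. The maximal deep cubes are disjoint. One of side
$s$ lies within $O(s)$ of the boundary, because its parent is not deep. The part
of $\Pi_h$ within $O(s)$ of the boundary has volume $O(sT^{n-2})$. So there are
$O((T/s)^{n-2})$ maximal deep cubes of side $s$, and the uncovered part of
$\Pi_h$ has volume $O(T^{n-2})$.

For a deep cube $D$ of side $s$, Lemma~\ref{lem:corr} gives
\[
 \EE\Bigl(\int_DY_t\,dt\Bigr)^2=\int_D\int_D\EE Y_tY_{t'}\,dt\,dt'=O(s^{n-1}).
\]
On the uncovered part we use $\|Y_t\|_2=O(1)$. The triangle inequality yields
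\[
 \Bigl\|\int_{\Pi_h}Y_t\,dt\Bigr\|_2
 =O\Bigl(T^{n-2}+T^{n-2}\sum_ss^{(3-n)/2}\Bigr)
 =O\bigl(T^{n-2}\ln T+\sqrt T\bigr),
\]
where $s$ runs over the powers of two up to $O(T)$.

Remove the conditioning by means of \eqref{eq:vol} and Lemma~\ref{lem:ell}, and
add the $n!$ contributions. We obtain
\begin{equation}\label{eq:plus}
 \|f^+_\TC-c_\TC(q)V(\Gamma)\|_2=O\bigl(T^{n-2}\ln T+\sqrt T\bigr).
\end{equation}

\emph{The remaining faces.} We show by induction on $n$ that the number of
unbounded faces and faces in coordinate hyperplanes has $L^2$-norm $O(T^{n-2})$.
Together with \eqref{eq:plus}, this bounds the norm of the total number of faces
by $O(T^{n-1})$. The latter bound is trivial for $n=1$, and we assume it in
dimension $n-1$.

A face in $x_i=0$ is a face of the corner polyhedron of the subgroup generated by
the $g_j$ with $j\neq0,i$. There are no such faces unless this subgroup contains
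$g_0$. Given the subgroup, these $g_j$ form a uniform generating tuple.

An unbounded face minimizes a functional with some coefficient $\pi_i=0$. It is
thus the preimage in $P$ of a face of the projection of $P$ along the $i$th axis.
This projection is either an orthant or a corner polyhedron of
$\Gamma/\langle g_i\rangle$. Given $g_i$, the images of the other generators form
a uniform generating tuple.

The inclusions $d_1\ZZ^n\subseteq L\subseteq d_n\ZZ^n$ pass to coordinate
sections and projections. Hence in both cases the parameter $T$ does not
increase, and the induction hypothesis gives $O(T^{n-2})$. Both estimates of the
theorem now follow from \eqref{eq:plus}.
\end{proof}

\section{Random lattices and integer hulls (proofs of the corollaries)}

\begin{proof}[Proof of Corollary~\ref{cor:det}]
Condition on the isomorphism class of the pair $(\Gamma,g_0)=(\ZZ^n/L,b+L)$.
Every coset in this class arises from the same number of generating tuples, so
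Theorem~\ref{thm:main} applies. It remains to control $V(\Gamma)$ and $q$.

Put $\ell'=\ln(\delta/d_1)$. The permutohedron lies in the simplex
$\{t\in E:t\geq0\}$. It contains every permutation of
$(\ln d_1,\frac{\ell'}{n-1},\dots,\frac{\ell'}{n-1})$. Thus
\[
 V(\Gamma)=\frac{\ln^{n-1}\delta}{(n-1)!}+O(\ell'\ln^{n-2}\delta).
\]
There are $\prod_ih_i^{n-i}$ lattices with Hermite diagonal $h$. Consequently the
exponents $e_p$ in $\delta/h_1=\prod p^{e_p}$ are independent. Comparison with
the diagonal whose whole $p$-part lies in $h_1$ shows that $e_p=s$ with
probability at most $(s+1)^np^{-s}$. Since $h_1\leq d_1$, the calculation
\eqref{eq:primes} gives $\|\ell'\|_2=O(\ln\ln\delta)$. This settles the case
$b=0$.

At most $x^{n+1}$ elements of $\Gamma$ have order at most $x$. So a random
nonzero coset has order $q>\delta^{1/(2n+2)}$, except with probability
$O(\delta^{-1/2})$. Replacing $c_\TC(q)$ by $c_\TC(\infty)$ therefore costs only
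$O(\delta^{-\kappa}\ln^{n-1}\delta)$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
Put $c=c_k(\infty)/(n-1)!$. For a set $J$ of $n$ independent rows, let $P_J$ be
the integer hull of $\{x:A_Jx\leq b_J\}$. The map $x\mapsto b_J-A_Jx$ identifies
it with the corner polyhedron of $b_J+L$, where $L=A_J\ZZ^n$, provided that
$b_J\notin L$.

Fix $\eta>0$. The probability that $|\det A_J|<\eta H^n$ has an upper limit that
tends to zero with $\eta$. Outside this event, $L$ has a fundamental
parallelepiped of diameter $O(H)$ and volume at least $\eta H^n$. Each of its
cosets then has $O_\eta((r/H)^n)$ points in a cube of side $r\geq H$. It follows
that each such pair $(L,b_J+L)$ occurs with probability $O_\eta(H^{-n^2-n})$.

The count of Hermite bases above shows that there are $O(x^n)$ lattices of
determinant at most $x$. So there are $O(H^{n^2+n})$ pairs with determinant at
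most $n!H^n$. Apply Corollary~\ref{cor:det} and Chebyshev's inequality, and then
let $\eta\to0$. We find that, with probability tending to one, every $A_J$ is
nonsingular, $\ln|\det A_J|\sim\ln\Delta$, and both the number of $k$-faces of
$P_J$ and the number of its bounded $k$-faces are $(c+o(1))\ln^{n-1}\Delta$.

Let $v_J=A_J^{-1}b_J$. The vertices of a corner polyhedron of determinant
$\delta$ lie in $[0,\delta]^n$. By Cramer's rule, the vertices of $P_J$ lie
within $O(H^{n-1})$ of $v_J$. On the other hand, $B/H^n\to\infty$. For any
constant $C$, with probability tending to one, we therefore have
$|b_j-A_jv_J|>CH^n$ for all $J$ and all $j\notin J$.

For large $C$, this implies that $Q$ is simple. It also implies that, as $v_J$
runs over the vertices of $Q$, the vertex sets of the $P_J$ are disjoint and lie
in $Q$. The support functions of $Q_I$ and $P_J$ then agree on the normal cone of
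$Q$ at $v_J$. Hence the normal fan of $Q_I$ is the union of the normal fans of
these $P_J$. The cone of a bounded face of $P_J$ meets the interior of the normal
cone at $v_J$, so it belongs to only one of the fans.

Thus $f_k(Q_I)$ lies between the total number of bounded $k$-faces and the total
number of all $k$-faces of these $f_0(Q)$ polyhedra. Both totals are
$(c+o(1))f_0(Q)\ln^{n-1}\Delta$.
\end{proof}

\end{document}
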